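# Higher Order Langevin Monte Carlo without the Angle Condition: Sharp Ergodic Rates and Transience

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence theorems for the tamed higher order Langevin algorithm (HOLA) of Sabanis and Zhang assume that the angle between $x$ and $\nabla U(x)$ is uniformly acute at infinity. This article studies what survives without that assumption.

For strongly convex potentials with growth of order $p$ and a locally Hölder third derivative, the Wasserstein order of the bias is retained. The chain has tails at most $\exp(-c|x|^{2/p})$ and converges at rate $\exp(-cn^{1/(p-1)})$. Both exponents are optimal for every $p>2$ in dimension $d\ge2$. Among scalar tamings whose drift step increases $|x|^2$ by a bounded amount, geometric ergodicity can be restored throughout this class if and only if $p\le4$.

Without convexity the algorithm can escape to infinity. For the quartic posterior of rank-one factorization of a square matrix, HOLA passes from positive recurrence to transience at step size $(4.052\ldots+o(1))/d$ as $d\to\infty$. The first order tamed algorithm is positive recurrent there for all step sizes in $(0,1)$. Finally, for a dissipative bounded perturbation of a planar Gaussian potential, HOLA is transient for all step sizes below $1/6$.

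## 1 Introduction

Consider the problem of sampling from a probability measure $\pi$ on $\mathbb R^d$ with density proportional to $e^{-U}$. A standard approach is to discretize the Langevin SDE
$$dx_t=-\nabla U(x_t)\,dt+\sqrt2\,dw_t. \tag{1}$$
When $\nabla U$ grows superlinearly, the Euler scheme is unstable. Taming [9] counters this by dividing each coefficient by a factor that is close to one unless the coefficient is large.

The schemes in this article have a step size $\gamma\in(0,1)$ and the form
$$X_{n+1}=X_n-\tau(X_n)\nabla U(X_n)+b(X_n)+\sqrt{2\gamma}\,\sigma(X_n)Z_{n+1}, \tag{2}$$
where the $Z_n$ are independent standard Gaussian vectors. The algorithm HOLA of Sabanis and Zhang [20] is given by
$$\tau=\frac{\gamma}{(1+\gamma^{3/2}|\nabla U|^{3/2})^{2/3}},\qquad \sigma^2=I-A+\tfrac13A^2,\qquad A=\frac{\gamma\nabla^2U}{1+\gamma|\nabla^2U|},$$
$$b(x)=\frac{\gamma^2}{2}\left(\frac{\nabla^2U\,\nabla U}{1+\gamma|x||\nabla^2U||\nabla U|}-\frac{\vec\Delta(\nabla U)}{1+\gamma^{1/2}|x||\vec\Delta(\nabla U)|}\right).$$
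The tamed unadjusted Langevin algorithm (TULA) of [3] has $\tau=\gamma/(1+\gamma|\nabla U|)$, $b=0$ and $\sigma=I$. In both cases $\tau|\nabla U|\le1$, and
$$|b(x)|\le\gamma/|x|,\qquad \tfrac13I\preceq\sigma^2(x)\preceq\tfrac73I. \tag{3}$$

The long-time theory of both algorithms rests on an angle condition, stated as H1(b) below. This condition is restrictive. It fails even for the strongly convex potential $|x|^2/2+x_2^4$, as one sees along the curve $x=(t^2,t)$. The diffusion (1) does not need it, so one may ask whether the algorithm does.

It turns out that it does. In a steep and narrow valley, a tamed step is spent almost entirely on crossing the valley, and little drift remains along it. Convexity limits this loss but does not prevent it. Without convexity, the remaining drift can be too weak to confine the chain.

Section 2 states the results, and Section 3 compares them with earlier work. Section 4 treats strongly convex potentials and Section 5 the non-convex examples. The critical step size is computed in Appendix A.

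The following notation is used. The symbol $|\cdot|$ denotes the Euclidean or spectral norm, and $|\cdot|_{\mathsf F}$ the Frobenius norm. Put $\langle x\rangle=(1+|x|^2)^{1/2}$ and $\hat x=x/|x|$, with $\hat0=0$. Write
$$G=|\nabla U|,\qquad \mathsf n=\widehat{\nabla U},\qquad \ell=\tau G,\qquad T(x)=x-\ell(x)\mathsf n(x)+b(x).$$
The kernel of (2) is $R_\gamma$, and $\|\cdot\|_q$ is the $L^q$ norm of a random variable.

Every kernel of the form (2) considered here has a continuous, strictly positive density. Hence compact sets are small, and there is at most one invariant probability measure $\pi_\gamma$. The chain is either Harris recurrent or transient. In the latter case $|X_n|\to\infty$ almost surely from every starting point [15, Chapters 6, 8 and 9].

## 2 Main results

Let $U\in C^3(\mathbb R^d)$. Conditions H1–H3 are those of [20].

**H1** (a) $|\nabla U(x)|\to\infty$ as $|x|\to\infty$. (b) $\liminf_{|x|\to\infty}\hat x\cdot\mathsf n(x)>0$.

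**H2** For some $L>0$, $\rho\ge2$ and $\beta\in(0,1]$, and all $i,x,y$,
$$|\nabla^2\partial_iU(x)-\nabla^2\partial_iU(y)|\le L(1+|x|+|y|)^{\rho-2}|x-y|^\beta.$$

**H3** $\nabla^2U\succeq mI$ for some $m>0$.

**H4($p$)** $U(x)\le K(1+|x|)^p$ for some $K>0$ and all $x$.

**Remark 1.** H3 implies H1(a), and H2 implies H4($\rho+\beta+1$). Thus H4 only gives a name to the growth exponent. The constants $c,C>0$ may change between lines and may depend on $U$ and $d$. In this section and in Sections 4.1–4.2, any dependence on $\gamma$ or on the starting point is shown by a subscript.

Under H1–H3, Theorem 1 of [20] states that, for some $\lambda\in(0,1)$,
$$W_2^2(\delta_xR_\gamma^n,\pi)\le C\big(\lambda^{n\gamma}e^{c\langle x\rangle}+\gamma^{2+\beta}\big). \tag{4}$$
Under H1 and H2, it is also shown there that HOLA is geometrically ergodic, and that $\pi_\gamma-\pi$ is $O(\gamma)$ in an exponentially weighted total variation norm. The first result removes H1 in the convex case.

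**Theorem 1.** *Assume H2, H3 and H4($p$) with $p\ge2$, and put $\theta=2/p$. For every $\gamma\in(0,1)$, HOLA has an invariant probability measure $\pi_\gamma$. For all $x$ and $n$,*
$$\int e^{c|y|^\theta}\pi_\gamma(dy)\le C,\qquad W_2^2(\pi_\gamma,\pi)\le C\gamma^{2+\beta}, \tag{5}$$
$$W_2^2(\delta_xR_\gamma^n,\pi)\le C\big(e^{-mn\gamma}e^{C|x|^{2-\theta}}+\gamma^{2+\beta}\big), \tag{6}$$
$$\|\delta_xR_\gamma^n-\pi_\gamma\|_{TV}\le C_{\gamma,x}\exp\big(-c_\gamma n^{\theta/(2-\theta)}\big). \tag{7}$$

None of the exponents $\theta$, $2-\theta$ and $\theta/(2-\theta)=1/(p-1)$ can be improved.

**Theorem 2.** *Let $d\ge2$, $p>2$ and $\theta=2/p$. There is a smooth potential $U_p$ satisfying H3, H4($p$), and H2 with $\beta=1$ and some $\rho$, such that for every $\gamma\in(0,1)$ HOLA satisfies*
$$\pi_\gamma(|y|\ge r)\ge\exp(-C_\gamma r^\theta)\qquad(r\ge1), \tag{8}$$
$$W_2(\delta_{(r,1,0,\dots,0)}R_\gamma^n,\pi)\ge r/4\qquad(r\ge C_\gamma,\ n\le c_\gamma r^{2-\theta}), \tag{9}$$
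$$\|\delta_xR_\gamma^n-\pi_\gamma\|_{TV}\ge\exp\big(-C_{\gamma,x}n^{\theta/(2-\theta)}\big)\qquad(x\in\mathbb R^d,\ n\ge1). \tag{10}$$
*The same bounds hold for TULA.*

For $U_p$, the estimate (4) is false by (9), since $2-\theta>1$. The exponentially weighted distance between $\pi_\gamma$ and $\pi$ is infinite by (8). Geometric ergodicity fails at every step size by (10).

One may try to repair this by choosing another taming factor. Call a continuous function $\tau\ge0$ *stable* if
$$\sup_x\big(|x-\tau(x)\nabla U(x)|^2-|x|^2\big)<\infty.$$
It may depend on $U$ and $\gamma$ in any way.

**Theorem 3.** *Let $p>2$ and $\theta=\min\{1,4/p\}$. Consider (2) with the coefficients $b,\sigma$ of HOLA.*

*(i) Assume H2, H3 and H4($p$). There is $\varepsilon=\varepsilon(m,K,p)>0$ such that*
$$\tau^*=\min\big\{\gamma,\ \varepsilon|\nabla U|^{-(p-2)/(p-1)}\big\}$$
*is stable, and the conclusions of Theorem 1 hold with this $\theta$. In particular, the chain is geometrically ergodic if $p\le4$.*

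*(ii) Let $d\ge2$, $p>4$ and $U=U_p$. For every $\gamma\in(0,1)$ and every stable $\tau$, (9) holds, and any invariant probability measure satisfies (8) and (10). The constants may depend on $\tau$. The same is true with $b=0$ and $\sigma=I$.*

For the non-convex case, let $d=2k$ with $k\ge3$, fix any $B\in\mathbb R^{k\times k}$, and put
$$U(u,v)=\tfrac12|uv^{\mathsf T}-B|_{\mathsf F}^2+\tfrac12|u|^2+\tfrac12|v|^2,\qquad u,v\in\mathbb R^k. \tag{11}$$
This is the potential of Bayesian rank-one matrix factorization with Gaussian priors. It satisfies H1(a), H2 with $\rho=2$ and $\beta=1$, and the dissipativity condition
$$x\cdot\nabla U(x)\ge|x|^2-C. \tag{12}$$
Let $\nu$ be the invariant law of the chain $v\mapsto v-\hat v+\sqrt{2\gamma/3}\,Z$ on $\mathbb R^k$, which exists by Lemma 5. Define
$$D=\tfrac23\gamma d-1-\gamma^{3/2}-2\int|v|^{-1}\nu(dv).$$

**Theorem 4.** *For the potential (11) and $\gamma\in(0,1)$, HOLA is positive recurrent if $D<0$, null recurrent if $0<D<4\gamma$, and transient if $D>4\gamma$.*

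*If $D<0$, then $\int|x|^s\pi_\gamma(dx)$ is finite for $0\le s<|D|/(2\gamma)$ and infinite for $s>|D|/(2\gamma)$. HOLA is not geometrically ergodic for any $\gamma\in(0,1)$.*

*For the same potential, TULA is positive recurrent for every $\gamma\in(0,1)$.*

**Corollary 1.** *Let $t_*=\frac34(\sqrt{41}-1)=4.052\ldots$. For the potential (11) and $\gamma\in(0,1)$, HOLA is positive recurrent if $\gamma d\le t_*$. It is transient if $\gamma d\ge t_*+C_0d^{-1/2}$, where $C_0$ is an absolute constant. It is also transient whenever $\gamma(d-6)\ge6$.*

For general dissipative potentials, reducing the step size does not help.

**Theorem 5.** *There is a smooth $U$ on $\mathbb R^2$ satisfying H1(a), H2, (12) and $|U(x)-|x|^2/2|\le1$, for which HOLA is transient for every $\gamma\in(0,1/6)$, and TULA is transient for every $\gamma\in(0,1)$.*

**Remark 2.** Optimality in Theorems 2 and 3 refers to the growth exponent $p$. The exponent $\rho$ of the example is not optimized. Theorem 4 does not classify the boundary cases $D=0$ and $D=4\gamma$. The transience results do not estimate the time needed to leave the bulk of $\pi$.

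## 3 Related work and discussion

**Tamed coefficients.** Condition H1 goes back to [3]. The later algorithms of [16, 17] tame by a function of $|x|$. The higher order result of [17] covers non-convex potentials, but its assumptions give $x\cdot\nabla U\ge c|x|^{r+2}-C$ and $|\nabla U|\le C\langle x\rangle^{r+1}$ with the same $r$, so they imply H1.

For a tamed Euler scheme with strongly monotone drift, Bréhier [2] obtains bounds that grow polynomially with the time horizon. For gradient drifts, Proposition 1 below gives bounds that are uniform in both time and step size.

The schemes of [13, 14] split off a confining term before taming, which changes the direction of the drift. They lie outside Theorem 3(ii). That theorem shows that, beyond quartic growth, a stable rescaling of the gradient cannot in general give geometric ergodicity.

**Lower bounds.** Sharp bias and complexity bounds are now known for several discretizations with globally Lipschitz gradients [4, 18]. The obstruction studied here arises only for superlinear gradients.

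Its closest precedent concerns the random walk Metropolis algorithm. The angle between $x$ and the normal to the level sets plays a central role in [10, 19], where the density proportional to $\exp(-x^2-x^2y^2-y^2)$ is an example without geometric ergodicity. The potential (11) is a multivariate version of that example. A Metropolis chain preserves $\pi$, so it can neither be transient nor alter the tails. The author knows of no earlier sharp subgeometric rates for TULA or HOLA under strong convexity, and of no transience result for them under (12).

**The higher order correction.** Gradient flow for unregularized matrix factorization conserves $|u|^2-|v|^2$ [6], and isotropic noise contributes no drift to this quantity. HOLA reduces the noise variance by a factor of three in the stiff directions. The resulting imbalance produces the term $\frac23\gamma d$ in $D$, and explains why HOLA escapes where TULA does not. The oscillation of normalized gradient descent across a valley is familiar in optimization; see [1].

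**Methods.** The proof of (6) uses the usual passage from local to global mean-square error [12, 21], and (7) uses the drift criterion of [5]. Deriving slow convergence from the tails of the invariant measure follows an idea of Hairer [8]. Lemma 4 adapts Lamperti's criteria [11]. The averaging over a fast coordinate is analogous to the treatment of walks on a strip in [7].

## 4 Strongly convex case

### 4.1 Moment bounds

**Lemma 1.** *For $0<t\le1/(20\gamma)$,*
$$\log\mathbb E_xe^{t|X_1|^2}\le\frac{t|T(x)|^2}{1-10\gamma t}+10\gamma td. \tag{13}$$
*If $\tau$ is stable, then, with or without convexity,*
$$\mathbb P_x(|X_n|\ge r)\le C_{\gamma,x}e^{-c_\gamma r^2/n}\qquad(n\ge1,\ r\ge0). \tag{14}$$

*Proof.* By (3), $X_1$ is Gaussian with mean $T(x)$ and covariance at most $5\gamma I$. Diagonalizing the covariance and using $-\frac12\log(1-z)\le z$ on $[0,\frac12]$ gives (13).

If $\tau$ is stable, then (3) and the continuity of $b$ give $|T(x)|^2\le|x|^2+C_\gamma$. Put $t_j=[10\gamma(2n+2-j)]^{-1}$ for $0\le j\le n$. By (13),
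$$R_\gamma e^{t_j|\cdot|^2}\le e^{C_\gamma t_{j+1}}e^{t_{j+1}|\cdot|^2}\qquad(j<n).$$
Since $\sum_jt_j\le1/(10\gamma)$, one obtains $\mathbb E_xe^{t_0|X_n|^2}\le C_{\gamma,x}$. Markov's inequality gives (14). ∎

The next lemma replaces the angle condition.

**Lemma 2.** *Assume H3 and H4($p$). There are $\varepsilon=\varepsilon(m,K,p)>0$ and $M$ such that*
$$x\cdot\nabla U\ge\varepsilon\big(|x|^2+G^{p/(p-1)}\big)\qquad(|x|\ge M). \tag{15}$$
*Moreover, for all $x$ and $\gamma\in(0,1)$,*
$$|T(x)|^2\le|x|^2-c\gamma\langle x\rangle^\theta+C\gamma. \tag{16}$$
*Here $\theta=2/p$ for HOLA and TULA, and $\theta=\min\{1,4/p\}$ for $\tau^*$. All three tamings are stable.*

*Proof.* For $s\ge0$, convexity gives $U(s\mathsf n)\ge U(x)+\nabla U(x)\cdot(s\mathsf n-x)$. Therefore
$$x\cdot\nabla U\ge U(x)+sG-K(1+s)^p.$$
Take $s=\delta G^{1/(p-1)}$ with $\delta$ small, and use $U(x)\ge m|x|^2/4-C$. This proves (15).

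The weighted arithmetic–geometric mean inequality now gives, for $|x|\ge M$,
$$x\cdot\nabla U\ge\varepsilon|x|^{2/p}G,\qquad x\cdot\nabla U\ge\varepsilon|x|^{4/p}G^{(p-2)/(p-1)}.$$
For HOLA and TULA, $\gamma/2\le\ell\le1$ whenever $G\ge1$. Thus, outside a ball independent of $\gamma$,
$$|x-\ell\mathsf n|^2=|x|^2-\ell(2x\cdot\mathsf n-\ell)\le|x|^2-c\gamma|x|^{2/p}.$$
For $\tau^*$, (15) gives $\tau^*G^2\le x\cdot\nabla U$. Hence, for $|x|\ge M$,
$$|x-\tau^*\nabla U|^2\le|x|^2-\tau^*x\cdot\nabla U\le|x|^2-c\min\{\gamma|x|^2,|x|^{4/p}\}.$$
Stability follows in each case. By (3), adding $b$ increases these bounds by at most $3\gamma$ when $|x|\ge1$. On a fixed ball, $|T(x)-x|\le C\gamma$. This proves (16). ∎

**Proposition 1.** *Assume (16) with $\theta\in(0,1]$, and put $\kappa=\theta/(2-\theta)$. There is $a>0$, independent of $\gamma$, such that $V(x)=e^{a\langle x\rangle^\theta}$ satisfies*
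$$\mathbb E_xV^{1/4}(X_n)\le C\big(1+V(x)e^{-c(n\gamma)^\kappa}\big). \tag{17}$$
*The chain has an invariant probability measure with $\pi_\gamma(V^{1/4})\le C$, and (7) holds.*

*Proof.* Let $a\le1/10$ and $t=\frac12a\theta\langle x\rangle^{\theta-2}$. Concavity of $z\mapsto z^{\theta/2}$ gives $V(X_1)\le V(x)e^{t(|X_1|^2-|x|^2)}$. By (13) and (16),
$$\log\frac{R_\gamma V}{V}\le t\big(|T|^2-|x|^2+20\gamma t|T|^2+10\gamma d\big)\le t\gamma\big(-(c-Ca)\langle x\rangle^\theta+C\big).$$
For $a$ small, it follows that there are $c_1,M_1>0$ with
$$R_\gamma V(x)\le e^{-c_1\gamma\langle x\rangle^{2\theta-2}}V(x)+C\gamma\mathbf 1_{\{|x|\le M_1\}}. \tag{18}$$

Fix $r\ge1$ and $\eta=\min\{1,c_1/(4a)\}$. Define
$$r_j=(r^{2-\theta}+\eta j\gamma)^{1/(2-\theta)},\qquad v_j=e^{ar_j^\theta},\qquad F_j=\min\{1,V/v_j\}.$$
Since $r_{j+1}\le2r_j$,
$$\log(v_{j+1}/v_j)\le a\eta\gamma r_j^{2\theta-2}\le c_1\gamma r_{j+1}^{2\theta-2}.$$
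Consequently,
$$R_\gamma F_j\le F_{j+1}+C\gamma/v_j.$$
Indeed, this follows from (18) if $\langle x\rangle\le r_{j+1}$, and otherwise $F_{j+1}(x)=1$. Iterating and using $2r_j^\theta\ge r^\theta+(\eta j\gamma)^\kappa$ yields
$$\mathbb P_x(\langle X_n\rangle\ge r)\le\frac{V(x)}{v_n}+C\gamma\sum_{j<n}\frac1{v_j}\le e^{-ar^\theta/2}\big(V(x)e^{-c(n\gamma)^\kappa}+C\big).$$
Integration in $r$ gives (17). Tightness and the Feller property then give $\pi_\gamma$ and its moment bound.

If $\theta=1$, (18) is a geometric drift condition, and (7) follows from [15, Theorem 15.0.1].

If $\theta<1$, use the following result [5, Proposition 2.5 and Section 2.3]. Suppose an irreducible aperiodic kernel satisfies $RV\le V-\phi(V)+C\mathbf 1_S$, where $V\ge1$ is finite, $S$ is small, and $\phi$ is concave, increasing and differentiable, with $\phi(z)$ asymptotic to a positive multiple of $z/(\log z)^q$, $q>0$. Then convergence in total variation from each point is $O(\exp(-cn^{1/(1+q)}))$. By (18), this applies with $q=(2-2\theta)/\theta$, for which $1/(1+q)=\kappa$. ∎

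### 4.2 Proof of Theorem 1 and Theorem 3(i)

By Lemma 2 and Proposition 1, only the Wasserstein estimates remain. Below, $P$ denotes a function of polynomial growth that does not depend on $\gamma$ and may change between lines.

Let $x_t^y$ solve (1) from $y$. By H3 and the polynomial growth of $\nabla U$, for $t\le1$ and $q<\infty$,
$$\|x_t^y\|_q\le C\langle y\rangle,\qquad \|x_t^y-y\|_q\le\sqrt t\,P(y),\qquad |x_t^z-x_t^y|\le e^{-mt}|z-y|.$$
Realize the noise of one step of (2) from $y$ as
$$\sqrt2\,w_\gamma-\sqrt2\,\gamma^{-1}A(y)\int_0^\gamma w_s\,ds.$$
Its covariance is $2\gamma\sigma^2(y)$, as required.

Put $\Psi=\vec\Delta(\nabla U)-\nabla^2U\nabla U$. Itô's formula for $\nabla U(x_t^y)$ gives
$$x_\gamma^y=y-\gamma\nabla U(y)-\frac{\gamma^2}2\Psi(y)+\sqrt2\,w_\gamma-\sqrt2\,\nabla^2U(y)\int_0^\gamma w_s\,ds-\mathcal R,$$
where
$$\mathcal R=\int_0^\gamma(\gamma-s)\big[\Psi(x_s^y)-\Psi(y)\big]ds+\sqrt2\int_0^\gamma(\gamma-s)\big[\nabla^2U(x_s^y)-\nabla^2U(y)\big]dw_s.$$
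By H2, $\Psi$ is locally $\beta$-Hölder and $\nabla^2U$ is locally Lipschitz, with constants of polynomial growth. The first integral in $\mathcal R$ thus has $L^2$ norm at most $\gamma^{2+\beta/2}P(y)$. The second is centred and has norm at most $\gamma^2P(y)$.

Taming changes each of the other terms by at most $\gamma^{5/2}P(y)$ in $L^2$. For HOLA this follows from $1-(1+z)^{-s}\le z$ for $z\ge0$ and $0<s\le1$. For $\tau^*$, use
$$0\le\gamma-\tau^*\le\gamma\big(\gamma G^{(p-2)/(p-1)}/\varepsilon\big)^{3/2}.$$
Hence the local error $\xi=x_\gamma^y-X_1$ satisfies
$$|\mathbb E\xi|\le\gamma^{2+\beta/2}P(y),\qquad \|\xi\|_2\le\gamma^2P(y).$$
Moreover, $\zeta=x_\gamma^z-x_\gamma^y-(z-y)$ satisfies $\|\zeta\|_2\le\gamma|z-y|P(z,y)$. Expanding the square and applying Young's inequality,
$$\begin{aligned}\mathbb E|x_\gamma^z-X_1|^2&\le e^{-2m\gamma}|z-y|^2+2|z-y||\mathbb E\xi|+2\|\zeta\|_2\|\xi\|_2+\|\xi\|_2^2\\&\le e^{-m\gamma}|z-y|^2+\gamma^{3+\beta}P(z,y).\end{aligned} \tag{19}$$

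Let $n_0=\lceil C_1\langle x\rangle^{2-\theta}/\gamma\rceil$ with $C_1$ large. By (17), each moment of $X_n$ is bounded for $n\ge n_0$, uniformly in $x$ and $\gamma$. Start a stationary diffusion at time $n_0\gamma$ and iterate (19). This gives
$$W_2^2(\delta_xR_\gamma^n,\pi)\le Ce^{-m(n-n_0)\gamma}+C\gamma^{2+\beta}\qquad(n\ge n_0).$$
For $n<n_0$, (17) bounds the left side by $CV(x)\le CV(x)e^{m(n_0-n)\gamma}$. Since $\theta\le2-\theta$, (6) follows. Letting $n\to\infty$ and using the lower semicontinuity of $W_2$ completes (5). ∎

### 4.3 Proof of Theorem 2 and Theorem 3(ii)

From here on, $\gamma$ is fixed and constants may depend on it.

Put $\alpha=2/p$ and write $x=(x_1,y)\in\mathbb R\times\mathbb R^{d-1}$. Fix a smooth convex function $\psi$ with $\psi=0$ on $(-\infty,0]$ and $\psi'=1$ on $[1,\infty)$. Define
$$U_p(x)=\frac{|x|^2}2+\sum_{\lambda\in\{1,2,4,\dots\}}\lambda^2\psi(t_\lambda(x)),\qquad t_\lambda(x)=\frac{x_1}\lambda+\frac{\sqrt{|y|^2+\lambda^{-4}}}{\lambda^\alpha}-2.$$
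The potential has a sharp valley along the positive $x_1$ axis. Let
$$\mathcal V_r=\{x_1\ge r/2,\ |y|\ge r^{-2}\}.$$

**Lemma 3.** *The potential $U_p$ is smooth and satisfies H3, H4($p$), and H2 with $\beta=1$. In the settings of Theorem 2 and Theorem 3(ii), for large $r$,*
$$|T_1(x)-x_1|\le Cr^{\theta-1}\qquad(x\in\mathcal V_r), \tag{20}$$
*where $T_1$ is the first coordinate of $T$.*

*Proof.* Put $S=\max\{x_1,0\}+|y|^{1/\alpha}$. Since
$$t_\lambda\le S/\lambda+(S/\lambda)^\alpha-1,$$
only the terms with $\lambda\le CS$ contribute. The sum is therefore locally finite and at most $CS^2$, which gives smoothness and H4($p$).

Each $t_\lambda$ is convex, and $\psi$ is convex and nondecreasing, so H3 holds with $m=1$. The fourth derivatives of each summand are bounded by a constant times a fixed power of $\lambda$. Those of $U_p$ thus grow polynomially, which gives H2.

Now let $x\in\mathcal V_r$, so that $S\ge r/2$. Differentiation gives
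$$\partial_1U_p=x_1+\sum_\lambda\lambda\psi'(t_\lambda),\qquad \nabla_yU_p=y\Big(1+\sum_\lambda\frac{\lambda^{2-\alpha}\psi'(t_\lambda)}{\sqrt{|y|^2+\lambda^{-4}}}\Big).$$
Hence $0\le\partial_1U_p\le CS$ and $0\le x\cdot\nabla U_p\le CS^2$.

Choose the largest dyadic $\lambda\le S/(2\cdot3^{1/\alpha})$. Either $x_1\ge3\lambda$ or $|y|\ge3\lambda^\alpha$, so $\psi'(t_\lambda)=1$. Also $|y|\ge r^{-2}\ge c\lambda^{-2}$. This term alone gives $G\ge cS^{2-\alpha}$. Consequently,
$$0\le\mathsf n_1\le CS^{\alpha-1},\qquad 0\le x\cdot\mathsf n\le CS^\alpha.$$

For HOLA and TULA, $\ell\le1$, so $\ell\mathsf n_1\le Cr^{\alpha-1}$.

For any stable taming, $\ell^2\le2\ell\,x\cdot\mathsf n+C$, so $\ell\le CS^\alpha$. If $p>4$, then $2\alpha<1$, and $\ell\mathsf n_1\le CS^{2\alpha-1}\le Cr^{2\alpha-1}$.

Finally, $|b|\le2/r$ on $\mathcal V_r$. This proves (20). ∎

*Proof of (9).* Start the chain in $\mathcal E_r=\{x_1\ge r,\ |y|\ge r^{-2}\}$, and put $N=\lceil2r^{2-\theta}\rceil$. Let $\mathcal M_n$ be the sum of the noise increments in the first coordinate, and let $y_n$ denote the remaining coordinates of $X_n$. Consider the event
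$$\Omega_r=\Big\{\max_{n\le N}|\mathcal M_n|\le r/4,\ \ \min_{n\le N}|y_n|\ge r^{-2}\Big\}.$$
By (3), each coordinate of each step has a bounded conditional density. A union bound and Doob's inequality give
$$\mathbb P(\Omega_r^c)\le CNr^{-2}=O(r^{-\theta}). \tag{21}$$
On $\Omega_r$, induction and (20) show that the chain stays in $\mathcal V_r$ for $n\le cr^{2-\theta}$, if $c$ is small. For these $n$,
$$W_2(\delta_xR_\gamma^n,\pi)\ge\|X_n\|_2-C\ge r/4$$
once $r$ is large.

*Proof of (8).* Define a second chain by changing the mean of the first coordinate to $x_1+r^{\theta-1}$ whenever $x\in\mathcal V_r$. Keep the other means and the covariance unchanged. By (3), (20) and the chain rule, the relative entropy of its first $N$ steps with respect to the original chain is at most
$$CNr^{2\theta-2}\le Cr^\theta.$$
The estimate (21) also holds for the second chain. On $\Omega_r$, this chain stays in $\mathcal V_r$, and its first coordinate at time $N$ is at least $r+2r-r/4$. It therefore ends in $\mathcal E_{2r}$ with probability at least $1/2$.

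The data processing inequality gives
$$\tfrac12\log\frac1{R_\gamma^N(x,\mathcal E_{2r})}-\log2\le Cr^\theta\qquad(x\in\mathcal E_r).$$
By invariance, $\pi_\gamma(\mathcal E_{2r})\ge e^{-Cr^\theta}\pi_\gamma(\mathcal E_r)$ for large $r$. Since $\pi_\gamma$ has a positive density, iteration over dyadic $r$ proves (8).

*Proof of (10).* Put $\kappa=\theta/(2-\theta)$ and $r=Jn^{1/(2-\theta)}$. By (8) and (14),
$$\|\delta_xR_\gamma^n-\pi_\gamma\|_{TV}\ge e^{-CJ^\theta n^\kappa}-C_xe^{-cJ^2n^\kappa}.$$
For $J$ large, depending on $x$, the second term is at most half the first for all $n\ge1$. ∎

## 5 Non-convex case

### 5.1 Drift criteria

In this section the chain is HOLA or TULA. Thus every moment of $X_1-x$ is bounded uniformly in $x$. For a measurable function $Y$ with $|Y|\le C\langle x\rangle^2$, put
$$\Delta=Y(X_1)-Y(x),\qquad \Lambda_a(x)=\mathbb E_x\Delta+(a-1)\frac{\mathbb E_x\Delta^2}{2|x|^2}.$$

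**Lemma 4.** *(i) Suppose that $Y-|x|^2$ is bounded, $a>0$, and $\limsup_{|x|\to\infty}\Lambda_a<0$. Then the chain is recurrent. If $a\ge1$, it has an invariant probability measure with a finite moment of order $2a-2$.*

*(ii) Let $a\ge1$ or $-1/8<a<0$. Let $\mathcal G$ be a Borel set and $W\ge0$ a measurable function. Suppose that $\{x\in\mathcal G:|x|>M,\ W(x)<1/M\}$ has positive Lebesgue measure for every $M>0$. Suppose also that, as $|x|\to\infty$ in*
$$\mathcal G_0=\{x\in\mathcal G:W(x)\le|x|^{2|a|+1}\},$$
*one has $\liminf\Lambda_a>0$ and*
$$Y\sim|x|^2,\quad \|\Delta\|_4=O(|x|),\quad R_\gamma(x,\mathcal G^c)=O(|x|^{-9/4}),\quad R_\gamma W\le W+O(|x|^{-4}).$$
*If $a<0$, the chain is transient. If $a\ge1$, it has no invariant probability measure with a finite moment of order $2a-2$.*

*Proof.* (i) Add a constant so that $Y\ge1$. Since $\|\Delta\|_q=O(|x|)$ for every $q$, Taylor's formula gives
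$$R_\gamma Y^a-Y^a=aY^{a-1}(\Lambda_a+o(1)).$$
This is at most $-cY^{a-1}$ outside a ball. The claims follow from the Foster–Lyapunov criteria [15, Theorems 8.4.3 and 14.0.1].

(ii) If $a<0$, let $f(z)=-z^a$. If $a\ge1$, let $f(z)=N^a\chi(z/N)$, where $\chi$ is smooth and nondecreasing on $(0,\infty)$, equals $z^a$ on $(0,1]$, and is constant on $[2,\infty)$. In both cases $f'\ge0$, and $|f^{(j)}(z)|\le Cz^{a-j}$ for $0\le j\le3$, uniformly in $N$.

For $M$ large and $N\ge2M$, define the bounded function
$$F=\big(f(Y)-f(M)-W\big)_+\ \text{ on }\mathcal G\cap\{Y>M\},\qquad F=0\ \text{ elsewhere}.$$
It vanishes on the unit ball. By assumption, $F\ge c$ on a set of positive measure, where $c$ and the set do not depend on $N$. Where $F=0$, trivially $R_\gamma F\ge F$.

Suppose $F(x)>0$. Then $|x|$ is large and $x\in\mathcal G_0$. The event
$$E=\{X_1\in\mathcal G,\ |\Delta|\le Y(x)/2\}$$
satisfies $\mathbb P(E^c)=O(|x|^{-9/4})$, and
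$$R_\gamma F(x)\ge\mathbb E\big[(f(Y(x)+\Delta)-f(M))\mathbf 1_E\big]-R_\gamma W(x).$$
Expand $f$ to second order. The remainder is $O(|x|^{2a-3})$. Removing $\mathbf 1_E$ costs $O(|x|^{2\max\{a,0\}-9/4})$ in the constant term. By Cauchy–Schwarz, it costs $O(|x|^{2a-2-1/8})$ in the other two terms. Since $a>-1/8$,
$$R_\gamma F-F\ge f'(Y)\mathbb E\Delta+\tfrac12f''(Y)\mathbb E\Delta^2-o(|x|^{2a-2}),$$
uniformly in $M$ and $N$.

If $a<0$ or $Y\le N$, the right side equals $|a|Y^{a-1}(\Lambda_a+o(1))$, which is positive for $M$ large. Otherwise it is at least $-C|x|^{2a-2}$, because $\mathbb E\Delta$ is bounded below.

For $a<0$, the process $F(X_n)$ is therefore a bounded submartingale. A recurrent chain visits the unit ball infinitely often, so the limit would be zero. This would force $F(x)\le0$ for every $x$, a contradiction.

For $a\ge1$, integrate against an invariant probability measure. On the unit ball, $R_\gamma F-F$ is bounded below by a positive constant independent of $N$. Hence
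$$0=\pi_\gamma(R_\gamma F-F)\ge c-C\int_{\{Y>N\}}|x|^{2a-2}\pi_\gamma(dx).$$
Letting $N\to\infty$ shows that the moment is infinite. ∎

The next lemma describes the motion across the valley.

**Lemma 5.** *Let $k\ge3$ and $\varsigma\in(0,2)$. The kernel $\mathsf P(v,\cdot)=\mathcal N(v-\hat v,\varsigma I_k)$ has a unique invariant law $\nu$, which has all moments and satisfies*
$$\nu(|v|)=\frac{1+\varsigma k}2,\qquad \nu(|v|^{-2})\le\frac1{\varsigma(k-2)}. \tag{22}$$
*If $\phi$ is bounded and measurable, and $\phi\le\nu(\phi)$ outside a ball, then for each $\delta>0$ there is a bounded measurable $h$ with*
$$\phi+\mathsf Ph-h\le\nu(\phi)+\delta. \tag{23}$$

*Proof.* By rotational invariance and dominated convergence,
$$e^{-|v|}\mathsf Pe^{|\cdot|}(v)\to e^{\varsigma/2-1}<1\qquad(|v|\to\infty). \tag{24}$$
Balls are small. Thus $\nu$ exists, has an exponential moment, and satisfies $\|\delta_v\mathsf P^j-\nu\|_{TV}\le Ce^{|v|-cj}$.

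The first identity in (22) follows by integrating $\mathsf P|\cdot|^2=|v|^2-2|v|+1+\varsigma k$, which holds for $v\ne0$. Anderson's inequality gives $\mathsf P|\cdot|^{-2}\le\mathbb E|\sqrt\varsigma Z|^{-2}$, and hence the second bound.

The sums $\sum_{j<J}(\mathsf P^j\phi-\nu(\phi))$ are bounded on each ball, uniformly in $J$. Before the first visit to the ball in the hypothesis, the chain collects only nonpositive values of $\phi-\nu(\phi)$. By the strong Markov property, the sums are therefore bounded above on all of $\mathbb R^k$. With $h=J^{-1}\sum_{i<J}\sum_{j<i}\mathsf P^j\phi$, one obtains
$$\phi+\mathsf Ph-h=J^{-1}\sum_{i<J}\mathsf P^i\phi\le\nu(\phi)+C/J.$$
Take $J$ large. ∎

### 5.2 Proof of Theorem 4

Take $\varsigma=2\gamma/3$. Write $x=(u,v)$, $r=|u|$, $X_1=(u_1,v_1)$ and $g(v)=1/|v|$.

**Step 1: asymptotics in the valley.** For (11), one has $\vec\Delta(\nabla U)=2kx$ and
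$$\nabla U=\begin{pmatrix}(1+|v|^2)u-Bv\\(1+r^2)v-B^{\mathsf T}u\end{pmatrix},\qquad \nabla^2U=\begin{pmatrix}(1+|v|^2)I&2uv^{\mathsf T}-B\\2vu^{\mathsf T}-B^{\mathsf T}&(1+r^2)I\end{pmatrix}.$$
Let $r\to\infty$ subject to
$$r^{-3/4}\le|v|\le r^{1/8}. \tag{25}$$
Uniformly in this range, $\nabla_vU=r^2|v|(\hat v+O(r^{-1/4}))$ and $|\nabla_uU|=O(r^{-1/4})|\nabla_vU|$. Also $r^{-2}\nabla^2U\to\operatorname{diag}(0,I)$. Substitution in the coefficients of HOLA gives
$$G\sim r^2|v|,\qquad \ell\to1,\qquad \mathsf n=(0,\hat v)+o(1),$$
$$\sigma^2=\operatorname{diag}(I,\tfrac13I)+o(1),\qquad 2rb=(-\gamma^{3/2}\hat u,\ \gamma\hat v)+o(1).$$
In particular, $v_1$ has a uniformly bounded Gaussian density, and
$$\|\operatorname{Law}(v_1)-\mathsf P(v,\cdot)\|_{TV}\to0. \tag{26}$$

Put $Q=|u|^2-|v|^2$ and $q=\tau Q$. The identity $(u,-v)\cdot\nabla U=Q$ holds everywhere. Thus $q=\ell\,(u,-v)\cdot\mathsf n$. This shows that $|q|\le|x|$ everywhere, and that $q=o(r)$ in the range (25).

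Expanding the two quadratic forms, one obtains in that range
$$\mathbb E|X_1|^2-|x|^2=-2\ell\,x\cdot\mathsf n+1-\gamma^{3/2}+\tfrac83\gamma k+o(1), \tag{27}$$
$$\mathbb EQ(X_1)-Q(x)=-2q(x)-1-\gamma^{3/2}+\tfrac43\gamma k+o(1). \tag{28}$$
Both $|X_1|^2-|x|^2$ and $Q(X_1)-Q(x)$ equal $2\sqrt{2\gamma}\,(u,0)\cdot\sigma Z_1+o(r)$ in $L^2$. Their second moments are therefore $8\gamma r^2(1+o(1))$.

**Step 2: an upper bound on the drift.** Fix $\delta>0$. Choose $M$ so large that
$$\phi(v)=-\min\{2|v|+g(v),M\}$$
satisfies $\nu(\phi)\le-\nu(2|v|+g)+\delta$. Take $h$ from (23), and define
$$Y(x)=|x|^2+2h(v)\mathbf 1_{\{|v|\le|u|\}}+2h(u)\mathbf 1_{\{|v|>|u|\}}.$$

Consider a sequence with $|x|\to\infty$. Exchanging $u$ and $v$ and transposing $B$ if necessary, one may assume $|v|\le r$. Then
$$x\cdot\nabla U=2r^2|v|^2+|x|^2-2u\cdot Bv\sim r^2(1+2|v|^2),\qquad G\le C(r+r^2|v|).$$
Also $\ell\to1$, by (12).

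If $|v|\to0$ or $|v|\to\infty$, it follows that $x\cdot\mathsf n\to\infty$. Since $\Lambda_a=-2\ell\,x\cdot\mathsf n+O(1)$, one has $\Lambda_a\to-\infty$.

After passing to subsequences, the only other case is that $v$ stays in a compact subset of $\mathbb R^k\setminus\{0\}$. There $x\cdot\mathsf n=2|v|+g(v)+o(1)$. By (26), (27), (23) and (22),
$$\mathbb E\Delta\le2(\phi+\mathsf Ph-h)(v)+1-\gamma^{3/2}+\tfrac83\gamma k+o(1)\le D+4\delta+o(1).$$
Consequently,
$$\limsup_{|x|\to\infty}\Lambda_a\le D+4\gamma(a-1)+4\delta. \tag{29}$$

**Step 3: a lower bound on the drift.** The function $\phi=\mathsf Pg$ is bounded, vanishes at infinity, and has mean $\nu(g)>0$. Take $h$ from (23) for this $\phi$. Define
$$Y=Q-2q-2h(v),\qquad \mathcal G=\{|v||u|^{3/4}\ge1\},\qquad W=e^{|v|}\langle x\rangle^{-4}.$$

On $\mathcal G_0$ one has $|v|=O(\log|x|)$, so (25) holds for large $|x|$. Hence $Y\sim|x|^2$ and $\|\Delta\|_4=O(r)$.

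The ratio $\langle x\rangle/\langle X_1\rangle$ tends to one in every $L^j$, and $e^{|v_1|-|v|}$ is bounded in every $L^j$. By (26),
$$R_\gamma W/W=e^{-|v|}\mathsf Pe^{|\cdot|}(v)+o(1).$$
Together with (24), this gives $R_\gamma W\le W+O(r^{-4})$.

Let $E=\{X_1\in\mathcal G,\ |X_1-x|\le\sqrt r\}$. Since $v_1$ has a bounded density and $k\ge3$,
$$\mathbb P(E^c)=O(r^{-3k/4})=O(r^{-9/4}).$$
On $E$, one has $Q(X_1)\sim r^2$ and $G(X_1)\ge(1-o(1))r^2|v_1|$. Therefore
$$0\le q(X_1)\le(1+o(1))g(v_1)\quad\text{on }E.$$
On $E^c$, use $|q(X_1)|\le|X_1|$ and Hölder's inequality. As $g$ has bounded second moments under both laws in (26), it follows that
$$\mathbb Eq(X_1)\le\mathsf Pg(v)+o(1),\qquad \|q(X_1)\|_2=o(r).$$

The term $q(x)$ in (28) cancels in $\mathbb E\Delta$. Thus
$$\mathbb E\Delta\ge\tfrac43\gamma k-1-\gamma^{3/2}-2(\mathsf Pg+\mathsf Ph-h)(v)-o(1)\ge D-2\delta-o(1).$$
Also $\mathbb E\Delta^2\sim8\gamma r^2$. Hence, in $\mathcal G_0$,
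$$\liminf\Lambda_a\ge D+4\gamma(a-1)-2\delta. \tag{30}$$
The positive measure condition of Lemma 4(ii) holds by taking $1\le|v|\le2$ and $|u|$ large.

**Step 4: conclusion.** In (29) and (30), $\delta>0$ is arbitrary.

If $D<4\gamma$, Lemma 4(i) with $a>0$ small gives recurrence. If $D>4\gamma$, Lemma 4(ii) with $a<0$ close to zero gives transience.

For $s\ge0$, take $a=1+s/2$. An invariant probability measure with a finite moment of order $s$ then exists if $D+2\gamma s<0$, and does not exist if $D+2\gamma s>0$. This proves the classification and the moment threshold.

The taming is stable by (12). If the chain were geometrically ergodic, (14) with $n=\lceil r\rceil$ would give $\pi_\gamma(|x|\ge r)\le Ce^{-cr}$. This is impossible, since $D+2\gamma s>0$ for large $s$.

For TULA, repeat Steps 1 and 2 with $b=0$, $\sigma=I$ and $\varsigma=2\gamma$. The constant in (27) becomes $1+4\gamma k$, and $\nu(|v|)=\frac12+\gamma k$. Thus (29) holds with $D$ replaced by $-1-2\nu(g)<0$. Lemma 4(i) with $a=1$ gives positive recurrence. ∎

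### 5.3 Proof of Theorem 5

Let $\chi\ge0$ be smooth and supported in $(-1,1)$, with $\sum_{j\in\mathbb Z}\chi(\cdot-j)=1$. In polar coordinates $(r,\vartheta)$, define
$$U=\frac{r^2}2+\sum_{j\ge1}\chi(20\log_2r-j)\cos(2^j\vartheta).$$
The sum vanishes for $r\le1$, is bounded by one, and has derivatives of polynomial growth. Moreover, $x\cdot\nabla U=r^2+O(1)$. This gives all the stated properties of $U$.

For large $r$, put $j=\lfloor20\log_2r\rfloor$, $\lambda=\chi(20\log_2r-j)$ and $t=2^j\vartheta$. Then
$$G\ge\frac{|\partial_\vartheta U|}r\ge\tfrac12r^{19}\big|\sin t\,\big(\lambda+4(1-\lambda)\cos t\big)\big|.$$
If the last absolute value is at most a small $\epsilon$, then
$$|\sin t|\le\epsilon^{1/3}\qquad\text{or}\qquad|\lambda+4(1-\lambda)\cos t|\le\epsilon^{2/3}.$$
The second alternative is impossible for $\lambda\ge0.9$. Otherwise it confines $\cos t$ to an interval of length at most $5\epsilon^{2/3}$. Both alternatives thus concern a set of angles of measure $O(\epsilon^{1/3})$.

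Take $\mathcal G=\{G\ge|x|^3\}$ and $\epsilon=2r^{-16}$. The part of $\mathcal G^c$ in the annulus $r/2\le|x|\le2r$ then has area $O(r^{-10/3})$. Since $X_1$ has a bounded density and Gaussian tails, $R_\gamma(x,\mathcal G^c)=O(|x|^{-9/4})$.

Apply Lemma 4(ii) with $Y=|x|^2$ and $W=0$. On $\mathcal G$, one has $\ell\to1$ and $x\cdot\mathsf n\to0$. Let $s_1,s_2\in[\frac13,\frac73]$ be the radial and tangential diagonal entries of $\sigma^2$. By (3),
$$\mathbb E\Delta\ge1-2\gamma+2\gamma(s_1+s_2)-o(1),\qquad \mathbb E\Delta^2=(8\gamma s_1+o(1))|x|^2.$$
For $a<0$, this gives $\liminf\Lambda_a\ge1-6\gamma-10|a|$. The bound is positive if $\gamma<1/6$ and $|a|$ is small.

For TULA, $b=0$ and $s_1=s_2=1$, so $\Lambda_a\to1+4\gamma a$. This is positive for small $|a|$. ∎

## Appendix A: Proof of Corollary 1

Put $t=\gamma d$ and $\varsigma=2\gamma/3$. Let $\xi=|v|$ with $v\sim\nu$. By (22), its mean is $\bar\xi=(3+t)/6$. Jensen's inequality gives
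$$D<\Phi(t):=\frac{2t}3-1-\frac{12}{3+t}.$$
On $[0,\infty)$, the function $\Phi$ has derivative at least $2/3$, and its zero is $t_*$. This proves the first claim.

If $\gamma(d-6)\ge6$, then $\varsigma(k-2)\ge2$, so $\mathbb E\xi^{-1}\le2^{-1/2}$ by (22). Hence
$$D-4\gamma\ge4-2-\sqrt2>0.$$
This proves the last claim, and also covers $t\ge7$ when $d\ge42$.

It remains to consider $4\le t\le7$ and large $d$. One step of the stationary chain gives
$$\xi_1^2=\xi^2-2(\xi-\bar\xi)+\zeta,$$
where $\mathbb E[\zeta\mid\xi]=0$ and $\mathbb E[\zeta^2\mid\xi]=4\varsigma(\xi-1)^2+2\varsigma^2k$. Square this identity, take expectations, and use
$$\mathbb E\xi^2(\xi-\bar\xi)=\mathbb E(\xi+\bar\xi)(\xi-\bar\xi)^2\ge\bar\xi\operatorname{Var}\xi.$$
One obtains
$$4(\bar\xi-1-\varsigma)\operatorname{Var}\xi\le4\varsigma(\bar\xi-1)^2+2\varsigma^2k.$$
Since $\bar\xi\ge7/6$ and $\varsigma=O(1/d)$, the variance is $O(1/d)$. By Cauchy–Schwarz and (22),
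$$|\mathbb E\xi^{-1}-\bar\xi^{-1}|\le\bar\xi^{-1}\big(\operatorname{Var}\xi\cdot\mathbb E\xi^{-2}\big)^{1/2}=O(d^{-1/2}).$$
Therefore $D-4\gamma=\Phi(t)+O(d^{-1/2})$, with an absolute constant. This proves the second claim for large $d$. For the remaining dimensions, enlarge $C_0$ until its hypothesis is incompatible with $\gamma<1$. ∎
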